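\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Extendibility bounds on one-way secret key\\
collapse to the two-way bound at low noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singh, Horodecki, Philip, and Wilde used $k$-extendible states to obtain, for each $k\ge2$, an upper bound on the one-shot, one-way distillable key. As $k\to\infty$ their bounds tend to the hypothesis-testing relative entropy of entanglement, which also bounds two-way protocols. We study how much is gained on $n$ copies of a state, at fixed error, by choosing the best $k$ for each $n$. If the regularized relative entropy of entanglement of the state exceeds four times its entropy, we prove that the total gain is an exponentially small number of bits. For an arbitrary state and error below $1/2$, the optimized bound per copy converges to the one-way distillable entanglement if and only if the state is two-extendible or the two-way bound already does so. We also compute its asymptotic rate for two-qubit isotropic states of fidelity at least $0.85$, and for Bell pairs erased with probability $p<1/2$. In the latter case the rate is $1-p$, while the one-way key rate is $1-2p$. The main tool is a dimension-free monogamy inequality for tests of low rank.
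\end{abstract}

\tableofcontents

\section{Introduction}

A converse bound for one-way key distillation should be sensitive to the direction of communication. Symmetric extendibility is a natural source of such bounds. Local operations and messages from Alice to Bob (one-way LOCC) preserve $k$-extendibility on Bob's side, whereas messages from Bob to Alice can destroy it.

Kaur, Das, Wilde, and Winter~\cite{KDWW19} turned this observation into a family of bounds on one-way entanglement distillation, indexed by $k$. Singh, Horodecki, Philip, and Wilde~\cite{SHPW25} showed that the same family bounds secret key. They did so by proving that a $k$-extendible state passes a privacy test with $d$ key values with probability at most $\frac1d+\frac1k-\frac1{dk}$.

For a few copies of a state, small values of $k$ can improve substantially on the two-way bound of~\cite{WTB17}. In the numerical examples of~\cite{SHPW25}, these values stop giving a finite bound as the number of copies grows, and $k$ has to be increased. This leads to our question:
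\begin{quote}
\emph{If $k$ is chosen optimally for each number of copies, regardless of computational cost, how much of the advantage over the two-way bound survives?}
\end{quote}

The question depends on a fine quantitative point. The $k$th bound is finite only if every test that reliably accepts the given state also accepts some $k$-extendible state with probability greater than $1/k$. To limit all the bounds at once, one must control passing probabilities up to a small fraction of $1/k$, even when $k$ is far below the local dimensions.

Known de Finetti theorems do not reach this precision. Those for arbitrary measurements have errors that grow polynomially with the dimension~\cite{CKMR07,NOP09,JWX26a}. Those for one-way LOCC or positive-partial-transpose (PPT) measurements have error $O(\sqrt{\log|A|/k})$~\cite{BCY11,JWX26b}, and the dimension-free bosonic theorem in Hilbert--Schmidt norm has error $O(k^{-1/2})$~\cite{JWX26a}. We prove an inequality with the required precision, in which the rank of the test replaces the dimension.

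\subsection{Key distillation from states}

Write $U^\eps$ for the infimum over $k$ of the bounds of~\cite{SHPW25} at error $\eps$. Write $E_R^\eps$ for the two-way bound of~\cite{WTB17}, and $E_R^\infty$ for the regularized relative entropy of entanglement. It is known that $U^\eps\le E_R^\eps$. We show that if $E_R^\infty(\rho)>4S(\rho)$, then for fixed $\eps\in(0,1)$,
\[
U^\eps(\rho^{\otimes n})\ge E_R^\eps(\rho^{\otimes n})-2^{-\Omega(n)}.
\]
This compares numbers of bits, so the two bounds agree at every order in $1/n$. The hypothesis holds in a neighborhood of every entangled pure state. Without it, we prove a weaker lower bound that still decides exactly when $U^\eps$ is asymptotically tight for one-way entanglement distillation, for $\eps<1/2$.

\subsection{Private communication over channels}

The channel bounds of~\cite{KDWW19,SHPW25} are at least as large as the state bound for any channel output. Our lower bounds therefore apply to them. The authors of~\cite{KDWW19} asked whether their bounds could be connected with the strong converse for degradable channels, which has since been proved by other methods~\cite{KBK26,Wil26}. For the qubit erasure channel with $0<p<1/2$, we show that no choice of $k$ gives an asymptotic rate below $1-p$, although the quantum and private capacities are $1-2p$.

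\subsection{Summary of results}

\begin{itemize}
\item \textbf{(Theorem~\ref{thm:rank})} Suppose that a test of rank $r$ accepts separable states with probability at most $h$. For every $\delta\in(0,1]$, it accepts $k$-extendible states with probability at most $(1+204r^4h/\delta^5)/k+(1+\delta)^2h$.
\item \textbf{(Theorem~\ref{thm:collapse})} If $E_R^\infty(\rho)>4S(\rho)$, then $U^\eps(\rho^{\otimes n})$ is exponentially close to $E_R^\eps(\rho^{\otimes n})$.
\item \textbf{(Theorem~\ref{thm:tight})} For $\eps<1/2$, the rate of $U^\eps$ equals the one-way distillable entanglement $D^\to(\rho)$ if and only if $\rho$ is two-extendible or $D^\to(\rho)=E_R^\infty(\rho)$.
\item \textbf{(Theorems~\ref{thm:iso} and~\ref{thm:eras})} The rate of $U^\eps$ equals that of the two-way bound for two-qubit isotropic states with $F\ge0.85$ and for erased Bell pairs with $p<1/2$. These ranges include the examples $F=0.95$ and $p=0.3$ of~\cite{SHPW25}.
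\end{itemize}

Section~\ref{sec:back} fixes notation and reduces the problem to the construction of tests. Section~\ref{sec:rank} proves the monogamy inequality, and Section~\ref{sec:limits} applies it. Section~\ref{sec:ex} treats the examples using a second inequality, which is proved in Appendix~\ref{app}.

\section{Background}\label{sec:back}

\subsection{States and tests}

All systems are finite dimensional, logarithms have base two, and $\|\cdot\|$ is the operator norm. We write $\Phi^d$ for the maximally entangled state of Schmidt rank $d$, $S(\rho)$ for the von Neumann entropy, and $h_2$ for the binary entropy. The error $\eps\in(0,1)$ is fixed throughout.

A \emph{test} is an operator $0\le\Lambda\le I$ on $AB$. For an operator $V$ on $AB$, let $V_j$ denote $V$ acting on $AB_j$ inside $AB_1\cdots B_k$. Define
\[
f_k(\Lambda)=\Big\|\sum_{j=1}^k\Lambda_j\Big\|,\qquad
h(\Lambda)=\max_{\|a\|=\|b\|=1}\langle a\otimes b|\Lambda|a\otimes b\rangle .
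\]
A state is $k$-extendible if it is the $AB_1$ marginal of a state invariant under permutations of $B_1,\dots,B_k$. The largest probability with which such a state passes $\Lambda$ is $f_k(\Lambda)/k$. For separable states it is $h(\Lambda)$.

\subsection{The \texorpdfstring{$k$}{k}-extendibility bounds}

Let
\[
\beta_k^\eps(\rho)=\min_\Lambda\frac{f_k(\Lambda)}k,\qquad
\beta_\infty^\eps(\rho)=\min_\Lambda h(\Lambda),
\]
where both minima are over tests with $\Tr\Lambda\rho\ge1-\eps$. By the minimax theorem, $-\log\beta_k^\eps$ is the $k$-unextendible hypothesis-testing divergence, and $E_R^\eps=-\log\beta_\infty^\eps$ is the hypothesis-testing relative entropy of entanglement. The bound of~\cite[Theorem~2]{SHPW25} and its optimized form are
\[
U_k^\eps(\rho)=\log\frac{k-1}{k\beta_k^\eps(\rho)-1},\qquad
U^\eps(\rho)=\inf_{k\ge2}U_k^\eps(\rho),
\]
where $U_k^\eps=+\infty$ if $k\beta_k^\eps\le1$. These quantities do not increase under one-way LOCC. By~\cite{SHPW25}, the one-shot, one-way distillable key satisfies
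\begin{equation}\label{eq:sandwich}
K^{\eps,\to}(\rho)\le U^\eps(\rho)\le\lim_{k\to\infty}U_k^\eps(\rho)=E_R^\eps(\rho).
\end{equation}

We use two further published results. The generalized quantum Stein's lemma~\cite{HY24,Lam24} states that, for every $\eps\in(0,1)$,
\begin{equation}\label{eq:stein}
E_R^\eps(\rho^{\otimes n})=nE_R^\infty(\rho)+o(n).
\end{equation}
Let $D^\to$ and $K^\to$ be the asymptotic one-way distillable entanglement and key. The hashing inequality~\cite{DW05} is the first inequality in
\begin{equation}\label{eq:hash}
S(\rho_B)-S(\rho_{AB})\le D^\to(\rho)\le K^\to(\rho)\le E_R^\infty(\rho).
\end{equation}

Our lower bounds come from tests that behave like privacy tests for every $k$ simultaneously.

\begin{lemma}\label{lem:test}
Let $\tau\ge0$ and $g>0$. If a test satisfies $\Tr\Lambda\rho\ge(1+\tau)(1-\eps)$ and $f_k(\Lambda)\le1+\tau+(k-1)g$ for all $k\ge2$, then $U^\eps(\rho)\ge-\log g$.
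\end{lemma}
\begin{proof}
The test $\Lambda/(1+\tau)$ is feasible for $\beta_k^\eps(\rho)$, so $k\beta_k^\eps(\rho)-1\le(k-1)g$ for every $k$.
\end{proof}

\begin{remark}\label{rem:op}
Such a test also limits converses based on other divergences. Suppose that $M=\lfloor1/g\rfloor\ge2$. Measure $\Lambda/(1+\tau)$, output $\Phi^M$ on acceptance, and output $(I-\Phi^M)/(M^2-1)$ otherwise. This channel turns $\rho$ into $\Phi^M$ with fidelity at least $1-\eps$. It turns a $k$-extendible state into an isotropic state of fidelity at most $\frac1M+\frac1k-\frac1{Mk}$, which is $k$-extendible~\cite{JV13}. Thus an argument that uses only the preservation of $k$-extendible states, even for all $k$ together, cannot exclude $\log M$ secret bits.
\end{remark}

\section{Low-rank tests for \texorpdfstring{$k$}{k}-extendible states}\label{sec:rank}

We bound $f_k(\Lambda)$ by dividing Bob's systems into groups of bosons and fermions. Passing to a Gram matrix then replaces Alice's system by one whose dimension is the rank of $\Lambda$. The commutation relations contribute the leading term $1$, and the remaining terms admit a mean-field estimate.

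\begin{lemma}\label{lem:groups}
Let $L\ge1$ be an integer, and consider a nonzero representation of the symmetric group $\mathfrak S_k$. There are a nonzero vector $\psi$ and a partition of $\{1,\dots,k\}$ into at most $k/L+2\sqrt k$ groups, each of size at most $L$, such that $\psi$ is either symmetric or antisymmetric within each group.
\end{lemma}
\begin{proof}
Take an irreducible subrepresentation $[\lambda]$. Let $\lambda'$ be obtained by deleting the first row of the Young diagram $\lambda$, of length $m$. Then $\lambda/\lambda'$ is a horizontal strip. By Pieri's rule, the restriction of $[\lambda]$ to $\mathfrak S_{k-m}\times\mathfrak S_m$ contains $[\lambda']\otimes\mathrm{triv}$. The same holds for the first column and the sign representation.

Let $t\le\sqrt k$ be the side of the largest square contained in $\lambda$. Deleting $t$ rows and then at most $t$ columns exhausts $\lambda$. This gives a suitable vector for a partition into at most $2\sqrt k$ groups. Finally, split each group of size $m$ into $\lceil m/L\rceil$ groups of size at most $L$.
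\end{proof}

The next lemma adapts the argmax rounding method of Jeronimo, Wu, and Xu~\cite{JWX26a}.

\begin{lemma}\label{lem:argmax}
Let $V$ be Hermitian on $\mathbb C^r\otimes K$. Suppose that, for all unit vectors,
\[
|\langle\xi\otimes u|V|\xi'\otimes u'\rangle|\le h,\qquad
|\langle\xi\otimes u|V|\xi\otimes u\rangle|\le h_0 .
\]
Then $\|\sum_{j=1}^mV_j\|\le mh_0+rh\sqrt m$ on $\mathbb C^r\otimes K^{\otimes m}$.
\end{lemma}
\begin{proof}
Let $\psi$ be an eigenvector with eigenvalue $\mu$. Choose a product of unit vectors $\Omega=\xi\otimes u_1\otimes\cdots\otimes u_m$ maximizing $|\langle\Omega|\psi\rangle|$, and rescale $\psi$ so that $\langle\Omega|\psi\rangle=1$. Then $|\langle\Omega'|\psi\rangle|\le\|\Omega'\|$ for every product vector $\Omega'$.

By first-order optimality, replacing one factor of $\Omega$ by an orthogonal vector gives zero overlap with $\psi$. The contraction of $\psi$ with all $u_i$, $i\ne j$, therefore has the form
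\[
\psi_j=\xi\otimes u_j+\sum_{p=1}^{r-1}\eta_p\otimes w_{pj},\qquad w_{pj}\perp u_j,
\]
where $(\eta_p)$ is an orthonormal basis of $\xi^\perp$.

Fix $p$ and put $\omega=\sum_j\|w_{pj}\|^2$. For $\Omega(z)=(\xi+z\eta_p)\otimes\bigotimes_j(u_j+\bar zw_{pj})$, there is a constant $c$ such that
\begin{align*}
\langle\Omega(z)|\psi\rangle&=1+|z|^2\omega+cz^2+O(|z|^3),\\
\|\Omega(z)\|&=1+|z|^2(1+\omega)/2+O(|z|^4).
\end{align*}
Let $z\to0$ along a direction with $\operatorname{Re}(cz^2)\ge0$. This gives $\omega\le1$, and hence $\sum_j\|w_{pj}\|\le\sqrt m$. The claim now follows from $\mu=\sum_j\langle\xi\otimes u_j|V|\psi_j\rangle$.
\end{proof}

\begin{theorem}\label{thm:rank}
Let $\Lambda$ be a test of rank at most $r$, where $r\ge1$ is an integer, and let $h\ge h(\Lambda)$. For all $k\ge1$ and $\delta\in(0,1]$,
\[
f_k(\Lambda)\le1+\frac{204\,r^4h}{\delta^5}+(1+\delta)^2(k-1)h .
\]
\end{theorem}
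\begin{proof}
Write $\Lambda=X^\dagger X$ with $X=\sum_bX_b\otimes\langle b|$, where $X_b:A\to R=\mathbb C^r$. Then $\sum_bX_bX_b^\dagger=XX^\dagger\le I$. For $u\in B$, the operator $X(u)=\sum_bu_bX_b$ satisfies $\|X(u)\|^2\le h\|u\|^2$. Define the Hermitian operator
\[
W=\sum_{b,c}X_bX_c^\dagger\otimes|c\rangle\langle b|\qquad\text{on }R\otimes B .
\]
For unit vectors,
\begin{equation}\label{eq:W}
|\langle\xi\otimes u|W|\xi'\otimes u'\rangle|=|\langle\xi|X(u')X(u)^\dagger|\xi'\rangle|\le h .
\end{equation}

\emph{The Gram matrix.} The operator $H=\sum_j\Lambda_j$ commutes with permutations of Bob's systems. Apply Lemma~\ref{lem:groups} to its top eigenspace, with $L$ to be chosen later. We obtain groups $\alpha$ of sizes $n_\alpha\le L$ such that $\|H\|$ is attained on $A\otimes\mathcal K$. Here $\mathcal K$ is the tensor product over $\alpha$ of the spaces $\mathrm{Sym}^{n_\alpha}B$ or $\bigwedge^{n_\alpha}B$.

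Give each group its own bosonic or fermionic Fock space over $B$, with annihilation operators $a_{\alpha b}$. We use the ordinary tensor product of these spaces, so operators of different groups commute. Let $\mathcal K_\alpha$ be $\mathcal K$ with one particle fewer in group $\alpha$. On $A\otimes\mathcal K$,
\[
H=\sum_\alpha Z_\alpha^\dagger Z_\alpha,\qquad
Z_\alpha=\sum_bX_b\otimes a_{\alpha b}:A\otimes\mathcal K\to R\otimes\mathcal K_\alpha .
\]
Thus $\|H\|$ is the norm of the block matrix $(Z_\alpha Z_\beta^\dagger)_{\alpha\beta}$. The canonical commutation and anticommutation relations give
\begin{equation}\label{eq:gram}
Z_\alpha Z_\beta^\dagger=\delta_{\alpha\beta}\,XX^\dagger\otimes I\pm N_{\alpha\beta},\qquad
N_{\alpha\beta}=\sum_{b,c}X_bX_c^\dagger\otimes a_{\beta c}^\dagger a_{\alpha b}.
\end{equation}
We claim that, as a map from $R\otimes\mathcal K_\beta$ to $R\otimes\mathcal K_\alpha$,
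\begin{equation}\label{eq:block}
\|N_{\alpha\beta}\|\le h(L+3r\sqrt L).
\end{equation}

\emph{Equal groups.} The operator $N_{\alpha\alpha}$ is a restriction of $\sum_jW_j$ on $n_\alpha-1$ particles. Lemma~\ref{lem:argmax} and~\eqref{eq:W} give~\eqref{eq:block}.

\emph{Distinct groups with the same statistics.} Identify their two Fock spaces with the Fock space over $B\otimes\mathbb C^2$, where $\mathbb C^2$ has basis $|\alpha\rangle,|\beta\rangle$. For fermions this identification introduces a parity operator, which is a constant sign on $\mathcal K_\beta$. Up to that sign, $N_{\alpha\beta}$ is a restriction of $\sum_j(W\otimes|\beta\rangle\langle\alpha|)_j$ on $m=n_\alpha+n_\beta-1\le2L$ particles.

Adjoin a qubit to $R$ and put
\[
V=|0\rangle\langle1|\otimes W\otimes|\beta\rangle\langle\alpha|
+|1\rangle\langle0|\otimes W\otimes|\alpha\rangle\langle\beta| .
\]
Then $\|N_{\alpha\beta}\|\le\|\sum_{j=1}^mV_j\|$. Writing unit vectors in components as $\xi=(\xi_0,\xi_1)$ and $u=(u_\alpha,u_\beta)$, we get from~\eqref{eq:W} that
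\[
|\langle\xi\otimes u|V|\xi'\otimes u'\rangle|
\le h\big(\|\xi_0\|\|\xi_1'\|\|u_\beta\|\|u_\alpha'\|+\|\xi_1\|\|\xi_0'\|\|u_\alpha\|\|u_\beta'\|\big).
\]
This is at most $h$, and at most $h/2$ when $(\xi,u)=(\xi',u')$. Lemma~\ref{lem:argmax} yields $\|N_{\alpha\beta}\|\le hL+2rh\sqrt{2L}$, which implies~\eqref{eq:block}.

\emph{Groups with different statistics.} View $N_{\alpha\beta}$ as an $r\times r$ matrix. Each entry has the form $Q=\sum_{b,c}O_{cb}a_{\beta c}^\dagger a_{\alpha b}$, where $\|O\|\le h$ by~\eqref{eq:W}. A singular value decomposition gives
\[
Q=\sum_\ell\sigma_\ell q_\ell,\qquad q_\ell=a_\beta^\dagger(e_\ell')\,a_\alpha(e_\ell),\qquad 0\le\sigma_\ell\le h,
\]
with orthonormal bases $(e_\ell)$ and $(e_\ell')$. Exactly one factor of $q_\ell$ is fermionic, so
\[
q_\ell^\dagger q_{\ell'}+q_{\ell'}q_\ell^\dagger
=\delta_{\ell\ell'}\big(a_\alpha^\dagger(e_\ell)a_\alpha(e_\ell)+a_\beta^\dagger(e_\ell')a_\beta(e_\ell')\big).
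\]
Hence $Q^\dagger Q+QQ^\dagger$ is at most $h^2$ times the number of particles in the two groups. It follows that $\|Q\|\le h\sqrt{2L}$ and $\|N_{\alpha\beta}\|\le rh\sqrt{2L}$. This completes the proof of~\eqref{eq:block}.

\emph{Summing the blocks.} There are at most $k/L+2\sqrt k$ groups, so~\eqref{eq:gram} and~\eqref{eq:block} imply
\[
f_k(\Lambda)\le1+h\,(k+2L\sqrt k)\Big(1+\frac{3r}{\sqrt L}\Big).
\]
Take $L=\lceil9r^2/\delta^2\rceil\le10r^2/\delta^2$ and use $2L\sqrt k\le\delta k+L^2/\delta$. The right side is then at most $1+(1+\delta)^2kh+200r^4h/\delta^5$. Since $(1+\delta)^2\le4r^4/\delta^5$, the theorem follows.
\end{proof}

\section{Limits of the extendibility bounds}\label{sec:limits}

To apply Theorem~\ref{thm:rank}, we first reduce the rank of a test to roughly the dimension of the typical subspace.

\begin{lemma}\label{lem:trunc}
For every $S'>S(\rho)$ there is $c>0$ with the following property. For every $n$ and every test $\Lambda$ on $n$ copies, there is a test $\Lambda'\le\Lambda$ of rank at most $2^{nS'}$ such that
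\[
\Tr\Lambda'\rho^{\otimes n}\ge\Tr\Lambda\rho^{\otimes n}-2^{-cn}.
\]
\end{lemma}
\begin{proof}
Let $P$ project onto the eigenvalues of $\rho^{\otimes n}$ that are at least $2^{-nS'}$. Its rank is at most $2^{nS'}$, and the Chernoff bound gives $\Tr(I-P)\rho^{\otimes n}\le2^{-cn}$. Let $Q$ project onto the range of $\sqrt\Lambda P$, and set $\Lambda'=\sqrt\Lambda Q\sqrt\Lambda$. Then $P\Lambda'P=P\Lambda P$. Since $P$ commutes with $\rho^{\otimes n}$,
\[
\Tr\Lambda'\rho^{\otimes n}\ge\Tr\Lambda P\rho^{\otimes n}P\ge\Tr\Lambda\rho^{\otimes n}-2^{-cn}.\qedhere
\]
\end{proof}

\subsection{Collapse to the two-way bound at low noise}

\begin{theorem}\label{thm:collapse}
Let $\eps\in(0,1)$, and suppose that $E_R^\infty(\rho)>4S(\rho)$. There is $\gamma>0$ such that, for all sufficiently large $n$,
\[
E_R^\eps(\rho^{\otimes n})-2^{-\gamma n}\le U^\eps(\rho^{\otimes n})\le E_R^\eps(\rho^{\otimes n}).
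\]
\end{theorem}
\begin{proof}
The upper bound is~\eqref{eq:sandwich}. Put $E=E_R^\infty(\rho)$ and choose $S'>S(\rho)$ with $4S'<E$. Take $c$ from Lemma~\ref{lem:trunc}. Choose $0<\gamma'\le c$ with $6\gamma'<E-4S'$, and set $\delta=2^{-\gamma'n}$.

Let $\Lambda^{(1)}$ and $\Lambda^{(2)}$ attain $\beta_\infty^\eps(\rho^{\otimes n})$ and $\beta_\infty^{\eps/2}(\rho^{\otimes n})$, respectively. By~\eqref{eq:stein}, both values are $2^{-nE+o(n)}$. For large $n$, the test
\[
\Lambda=(1-4\delta/\eps)\Lambda^{(1)}+(4\delta/\eps)\Lambda^{(2)}
\]
accepts $\rho^{\otimes n}$ with probability at least $1-\eps+2\delta$. Since $h(\cdot)$ is convex,
\[
h:=h(\Lambda)\le\beta_\infty^\eps(\rho^{\otimes n})\big(1+\delta\,2^{o(n)}\big).
\]

Lemma~\ref{lem:trunc} gives a test $\Lambda'$ of rank $r\le2^{nS'}$, with $h(\Lambda')\le h$ and
\[
\Tr\Lambda'\rho^{\otimes n}\ge1-\eps+\delta\ge(1+\delta)(1-\eps).
\]
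Our choice of $\gamma'$ ensures that $204r^4h/\delta^5\le\delta$ for large $n$. By Theorem~\ref{thm:rank}, we may apply Lemma~\ref{lem:test} with $\tau=\delta$ and $g=(1+\delta)^2h$. This gives
\[
U^\eps(\rho^{\otimes n})\ge E_R^\eps(\rho^{\otimes n})-2\log(1+\delta)-\log\big(1+\delta\,2^{o(n)}\big).
\]
Any $\gamma\in(0,\gamma')$ has the required property.
\end{proof}

By~\eqref{eq:hash}, the hypothesis holds whenever $S(\rho_B)>5S(\rho_{AB})$. This is an open condition satisfied by every entangled pure state.

\subsection{Tightness for arbitrary states}

For a noisier state, we can distill some of the copies and thereby lower the entropy relative to the entanglement.

\begin{theorem}\label{thm:tight}
Let $\rho$ be any bipartite state. Write $D=D^\to(\rho)$, $E=E_R^\infty(\rho)$, and $u=\liminf_n\frac1nU^\eps(\rho^{\otimes n})$.
\begin{enumerate}
\item If $x\in(0,1]$ and $(1-x)D+xE>4xS(\rho)$, then $u\ge(1-x)D+xE$.
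\item If $\rho$ is not two-extendible, then $u>0$.
\item Let $\eps<1/2$. If $\rho$ is two-extendible or $D=E$, then $\frac1nU^\eps(\rho^{\otimes n})\to D$. In every other case, $u>D$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Keep $\lfloor xn\rfloor$ copies. From the others, distill $\Phi^M$ by one-way LOCC, with $\log M=(1-x)nD-o(n)$ and fidelity $1-o(1)$. Choose $S'>S(\rho)$ with $4xS'<(1-x)D+xE$. By~\eqref{eq:stein} and Lemma~\ref{lem:trunc}, there is a test $\Lambda'$ on the kept copies with acceptance probability at least $1-\eps/2-o(1)$, rank $r\le2^{xnS'}$, and $h(\Lambda')\le2^{-xnE+o(n)}$.

For unit vectors $a=\sum_i|i\rangle a_i$ and $b=\sum_i|i\rangle b_i$,
\[
\langle a\otimes b|\Phi^M\otimes\Lambda'|a\otimes b\rangle
=\frac1M\Big\|\sum_i\sqrt{\Lambda'}(a_i\otimes b_i)\Big\|^2
\le\frac{h(\Lambda')}M\Big(\sum_i\|a_i\|\|b_i\|\Big)^2 .
\]
The last sum is at most one. Thus $\Phi^M\otimes\Lambda'$ has rank $r$ and separable value at most $h=h(\Lambda')/M$, with $r^4h\to0$. Theorem~\ref{thm:rank} with $\delta=1$, Lemma~\ref{lem:test}, and monotonicity under one-way LOCC give $U^\eps(\rho^{\otimes n})\ge-\log(4h)$ for large $n$.

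2. By convex separation, there is a Hermitian $V$ with $\Tr V\rho=2z>0$ and $V_1+V_2\le0$ on $AB_1B_2$. Let $\Pi$ be the spectral projector onto $[nz,\infty)$ of the sum of $V$ over $n$ copies. The law of large numbers gives $\Tr\Pi\rho^{\otimes n}\to1$. For small $t>0$,
\[
\|\Pi_1\Pi_2\|\le e^{-2tnz}\|e^{tV_1}e^{tV_2}\|^n\le\big(e^{-2tz}(1+O(t^2))\big)^n .
\]
So $\|\Pi_1\Pi_2\|\le2^{-\gamma n}$ for some $\gamma>0$. As in the overlap bound of~\cite{TFKW13}, $f_k(\Pi)$ is the norm of the block matrix $(\Pi_i\Pi_j)_{ij}$, and hence is at most $1+(k-1)2^{-\gamma n}$. Lemma~\ref{lem:test} gives $u\ge\gamma$.

3. If $\rho$ is two-extendible, then $\beta_2^\eps(\rho^{\otimes n})\ge1-\eps$. Hence $0\le U^\eps(\rho^{\otimes n})\le-\log(1-2\eps)$, which also forces $D=0$. If $D=E$, convergence follows from~\eqref{eq:sandwich}--\eqref{eq:hash}. Otherwise $\rho$ is not two-extendible and $D<E$. Use part~2 if $D=0$, and part~1 with a small $x>0$ if $D>0$.
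\end{proof}

For states with $K^\to=D^\to$, part~3 also decides tightness for secret key.

\section{Examples}\label{sec:ex}

The examples $F=0.95$ and $p=0.3$ of~\cite{SHPW25} are too noisy for Theorem~\ref{thm:collapse}. We treat them with a second inequality, which has no rank condition. Let $\Gamma$ denote transposition on Alice's systems.

\begin{proposition}\label{prop:pt}
Let $\Lambda$ be a projector on $AB$ and $k\ge1$ an integer. Suppose that there is an operator $Y$ with
\begin{equation}\label{eq:Y}
-Y\le\Lambda^\Gamma\le Y,\qquad\|Y\|\le1,\qquad\|Y^\Gamma\|\le1/k .
\end{equation}
If $s\ge2$ is an integer, $d=s^4$, and $2^s\ge3kd|A|$, then $f_k(\Phi^d\otimes\Lambda)\le1+48/s$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

For scalar $Y$, condition~\eqref{eq:Y} is Rains's condition for PPT distillation~\cite{Rai01}. We allow general $Y$ because PPT distillation of isotropic states can fall short of the relative entropy bound~\cite{BP26}. Dominating a partial transpose and then transposing again is an idea used for entanglement cost in~\cite{WW20,LMR25}.

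\begin{corollary}\label{cor:pt}
Suppose that $D^\to(\rho)>0$. Let $\Lambda^{(n)}$ be projectors on $n$ copies that satisfy~\eqref{eq:Y} for large $n$ with $k=k_n\le2^{O(n)}$, and suppose that $\liminf_n\Tr\Lambda^{(n)}\rho^{\otimes n}>1-\eps$. Then, for large $N$ and some $n=N-O(\log N)$,
\[
U^\eps(\rho^{\otimes N})\ge\log k_n-1 .
\]
\end{corollary}
\begin{proof}
In Proposition~\ref{prop:pt} we may take $s=\Theta(N)$ to be a power of two. Then $O(\log N)$ copies suffice to distill $\Phi^d$ with fidelity $1-o(1)$. Keep the remaining $n$ copies, and put $P=\Phi^d\otimes\Lambda^{(n)}$ and $\tau=48/s$.

For $k\le k_n$, positivity gives $f_k(P)\le1+\tau$. For $k>k_n$, averaging over subsets of size $k_n$ gives $f_k(P)\le(1+\tau)k/k_n$. Lemma~\ref{lem:test} therefore applies with $g=(1+\tau)/k_n$.
\end{proof}

\subsection{Isotropic states}

Write $\Phi=\Phi^2$ and $\zeta_F=F\Phi+(1-F)(I-\Phi)/3$.

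\begin{theorem}\label{thm:iso}
For $F\in[0.85,1]$ and $\eps\in(0,1)$,
\[
\lim_{n\to\infty}\tfrac1nU^\eps(\zeta_F^{\otimes n})=E_R^\infty(\zeta_F)=1-h_2(F).
\]
\end{theorem}
\begin{proof}
Comparison with the separable state $\zeta_{1/2}$ gives $E_R^\infty(\zeta_F)\le1-h_2(F)$. It remains to bound $U^\eps$ from below. The case $F=1$ follows from Theorem~\ref{thm:collapse}, so let $t=(1-F)/F\in(0,1/3]$.

Let $\Pi^{(j)}$ project onto the subspace in which exactly $j$ of the $n$ pairs lie in the range of $I-\Phi$. Fix a small $\eta>0$, and put $j_0=\lfloor n(1-F+\eta)\rfloor$ and $\Lambda=\sum_{j\le j_0}\Pi^{(j)}$. Then $\Tr\Lambda\zeta_F^{\otimes n}\to1$.

Let $P_\pm$ be the symmetric and antisymmetric projectors on two qubits. Since $\sum_jz^j\Pi^{(j)}=(\Phi+z(I-\Phi))^{\otimes n}$, averaging uniformly over the circle $|z|=t$ gives
\[
(\Pi^{(j)})^\Gamma=\mathbb E_z\,z^{-j}\Big(\frac{1+z}2P_++\frac{3z-1}2P_-\Big)^{\otimes n}.
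\]
Set $a=|1+z|/2$, $b=\max\{a,|1-3z|/2\}$, and
\[
Y_z=aP_++bP_-,\qquad Y=(n+1)\,t^{-j_0}\,\mathbb E_z\,Y_z^{\otimes n}.
\]
All these operators are diagonal with respect to the tensor products of $P_\pm$. The triangle inequality therefore gives $-Y\le\Lambda^\Gamma\le Y$.

We have $\|Y_z\|\le(1+3t)/2$. Also, $Y_z^\Gamma=\frac{a+b}2I-(b-a)\Phi$ has norm $(a+b)/2$, because $0\le a\le b$. To bound this norm, put $y=\operatorname{Re}z\in[-t,t]$. The function
\[
|1+z|+|1-3z|=\sqrt{1+t^2+2y}+\sqrt{1+9t^2-6y}
\]
is concave in $y$. Its derivative at $y=-t$ is $\frac1{1-t}-\frac3{1+3t}\le0$, so its maximum is $2+2t$. Together with $a\le(1+t)/2$, this shows that $\|Y_z^\Gamma\|\le(1+t)/2$.

Using $t^{-(1-F)}(1+t)=2^{h_2(F)}$ and $(1+3t)/(1+t)=3-2F$, we obtain
\[
\|Y\|\le(n+1)\big(t^{-\eta}\,2^{h_2(F)-1}(3-2F)\big)^n,\qquad
\|Y^\Gamma\|\le(n+1)\big(t^{-\eta}\,2^{h_2(F)-1}\big)^n .
\]
The function $2^{h_2(F)-1}(3-2F)$ decreases on $[1/2,1]$ and is less than $0.993$ at $F=0.85$. For small $\eta$ and large $n$, condition~\eqref{eq:Y} thus holds with
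\[
\log k_n=n\big(1-h_2(F)-\eta\log(1/t)\big)-O(\log n).
\]
The hashing rate $1-h_2(F)-(1-F)\log3$ is positive in this range. Apply Corollary~\ref{cor:pt} and let $\eta\to0$.
\end{proof}

\subsection{Erased states and erasure channels}

Let $\rho_p=(1-p)\Phi+p\,\frac I2\otimes|e\rangle\langle e|$ be the Choi state of the qubit erasure channel. For $p\le1/2$, hashing and the private capacity of this channel~\cite{Smi08} give $K^\to(\rho_p)=D^\to(\rho_p)=1-2p$. Let $G$ be the standard normal distribution function.

\begin{theorem}\label{thm:eras}
For $p\in(0,1/2)$ and $\eps\in(0,1)$,
\[
U^\eps(\rho_p^{\otimes n})=n(1-p)+\sqrt{np(1-p)}\,G^{-1}(\eps)+o(\sqrt n).
\]
\end{theorem}
\begin{proof}
For the upper bound, compare $\rho_p$ with the separable state obtained by replacing $\Phi$ with $\frac12(|00\rangle\langle00|+|11\rangle\langle11|)$. The two states commute. Under $\rho_p^{\otimes n}$, the log-likelihood ratio is the number of unerased pairs. The classical second-order expansion for hypothesis testing (see~\cite{TH13}) and~\eqref{eq:sandwich} give the upper bound.

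For the lower bound, fix $0<\eps'<\eps$ and let $\ell=\lfloor n(1-p)+\sqrt{np(1-p)}\,G^{-1}(\eps')\rfloor$. Define the projector
\[
\Lambda=\sum_{J\subseteq\{1,\dots,n\},\ |J|\ge\ell}\Phi^{\otimes J}\otimes(I\otimes|e\rangle\langle e|)^{\otimes J^c}.
\]
Its acceptance probability tends to $1-\eps'$ by the central limit theorem. Its summands are supported on orthogonal subspaces of Bob's system, so $\|\Lambda^\Gamma\|\le2^{-\ell}$. Apply Corollary~\ref{cor:pt} with $Y=2^{-\ell}I$ and $k_n=2^\ell$, and then let $\eps'\to\eps$.
\end{proof}

The state $\rho_{1/2}$ is two-extendible. For $\eps<1/2$, the rate of the optimized bound therefore jumps from $1/2$ to $0$ at $p=1/2$. Its ratio to the one-way key rate is unbounded as $p\uparrow1/2$.

By~\cite[Lemma~1]{SHPW25}, the channel bound of~\cite[Theorem~3]{SHPW25} for $\mathcal N^{\otimes n}$ is at least $U^\eps(\mathcal N(\psi)^{\otimes n})$, for every $k$ and every bipartite input $\psi$. For the erasure channel with $p=0.3$, its asymptotic rate is thus at least $0.7$, compared with the private capacity $0.4$.

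\section{Conclusion}

\subsection{Summary}

When $E_R^\infty(\rho)>4S(\rho)$, optimizing the $k$-extendibility bound improves on the two-way bound by an exponentially small amount. For these states, the numerical advantage that the bounds can have at small blocklength disappears as the blocklength grows. By Remark~\ref{rem:op}, a better asymptotic converse must use some property of one-way LOCC beyond the preservation of $k$-extendible states. The same conclusion about rates holds for the isotropic and erased states of Section~\ref{sec:ex}.

\subsection{Future directions}

We have not proved the collapse for all states. The examples show that the condition $E_R^\infty>4S$ is not necessary, and it is natural to ask whether $\frac1nU^\eps(\rho^{\otimes n})\to E_R^\infty(\rho)$ for every state that is not two-extendible. A positive answer would extend part~3 of Theorem~\ref{thm:tight} to secret key when $K^\to>D^\to$. The optimal power of the rank in Theorem~\ref{thm:rank} also remains open.

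\appendix

\section{Proof of Proposition~\ref{prop:pt}}\label{app}

We compare powers of a sum with their terms having distinct indices. The use of inclusion--exclusion for this purpose follows Pisier~\cite{Pis00}.

\begin{lemma}\label{lem:distinct}
Let $s\ge2$ be an integer.
\begin{enumerate}
\item Let $V_1,\dots,V_m$ be Hermitian. Put $H=\sum_jV_j$ and $v=\|\sum_jV_j^2\|^{1/2}$, and let $T_s$ be the sum of $V_{j_1}\cdots V_{j_s}$ over tuples of distinct indices. Then
\[
\|T_s\|\le\tfrac32\max\{\|H\|,2sv\}^s,\qquad
\|H\|\le\max\{2sv,(2\|T_s\|)^{1/s}\}.
\]
\item Let $N=\sum_{i,j}|i\rangle\langle j|\otimes N_{ij}$ be Hermitian, with every block column of norm at most $w$. Let $N_*$ be the sum of $|j_0\rangle\langle j_{s+1}|\otimes N_{j_0j_1}\cdots N_{j_sj_{s+1}}$ over tuples of $s+2$ distinct indices. Then
\[
\|N\|\le\max\{4(s+2)^2w,\ (2\|N_*\|)^{1/(s+1)}\}.
\]
\end{enumerate}
\end{lemma}
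\begin{proof}
The determinant $\det(\delta_{j_aj_b})_{a,b}$ is $1$ for distinct indices and $0$ otherwise. A sum over distinct indices therefore equals $\sum_\pi\operatorname{sgn}(\pi)\Sigma_\pi$. Here $\pi$ permutes the positions, and $\Sigma_\pi$ is the sum over tuples that are constant on the cycles of $\pi$. On $q$ positions, at most $q^t$ permutations move exactly $t$ positions.

1. Introduce one auxiliary register for each nontrivial cycle. Then $\Sigma_\pi$ is a product of $s$ operators. A fixed position contributes $H$. The leftmost, intermediate, and rightmost positions of a cycle contribute, respectively,
\[
\sum_jV_j\otimes\langle j|,\qquad\sum_jV_j\otimes|j\rangle\langle j|,\qquad\sum_jV_j\otimes|j\rangle .
\]
Each has norm at most $v$. With $\nu=\max\{\|H\|,2sv\}$, we get
\[
\|T_s-H^s\|\le\sum_{t=2}^s(sv)^t\nu^{s-t}\le\nu^s/2 .
\]
Both inequalities follow, since $\|H^s\|=\|H\|^s$.

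2. With the same auxiliary registers, $\Sigma_\pi=C_0NC_1\cdots NC_{s+1}$. At a fixed position, $C_a=I$. At the leftmost, intermediate, and rightmost positions of a cycle, $C_a$ is, respectively, the contraction
\[
\sum_j|j\rangle\langle j|\otimes\langle j|,\qquad
\Delta=\sum_j|j\rangle\langle j|\otimes|j\rangle\langle j|,\qquad
\sum_j|j\rangle\langle j|\otimes|j\rangle ,
\]
acting on the block index and the register of that cycle.

Each moved position is adjacent to a factor $N$ lying between the extreme positions of its cycle. That factor can be replaced by $N\Delta$ or $\Delta N$ without changing the product, and these have norm at most $w$. Each factor is adjacent to two positions, so at least $t/2$ factors can be replaced. If $\|N\|>4(s+2)^2w$, it follows that
\[
\|N_*-N^{s+1}\|\le\|N\|^{s+1}\sum_{t\ge2}(s+2)^t\big(w/\|N\|\big)^{t/2}\le\tfrac12\|N\|^{s+1}.
\]
Hence $\|N\|^{s+1}\le2\|N_*\|$ in this case.
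\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pt}]
For $V$ on $AB$, write $T_s(V)$ for the distinct-index sum formed from the $V_j$ over a set of at most $k$ of Bob's systems. As matrices over $A$, different $V_j$ have commuting entries. Thus $(V_{j_1}\cdots V_{j_s})^\Gamma=V_{j_s}^\Gamma\cdots V_{j_1}^\Gamma$ for distinct indices, and $T_s(V)^\Gamma=T_s(V^\Gamma)$. Partial transposition increases the norm by a factor of at most $|A|$, so
\begin{equation}\label{eq:T}
\|T_s(V)\|\le|A|\,\|T_s(V^\Gamma)\| .
\end{equation}
For a test $V$ we have $\|\sum_jV_j^2\|\le f_k(V)$. Part~1 of Lemma~\ref{lem:distinct}, applied to all $k$ systems, therefore gives
\begin{equation}\label{eq:pos}
f_k(V)\le\max\{4s^2,(2\|T_s(V)\|)^{1/s}\}.
\end{equation}

By~\eqref{eq:Y}, $Y$ is a test and $\|T_s(Y^\Gamma)\|\le k^s\|Y^\Gamma\|^s\le1$. Equations~\eqref{eq:T} and~\eqref{eq:pos} give $f_k(Y)\le4s^2$.

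If $-Y\le V\le Y$, then $V=Y^{1/2}CY^{1/2}$ for a Hermitian contraction $C$, and hence $V^2\le Y$. Thus $\|\sum_jV_j\|\le4s^2$ and $\|\sum_jV_j^2\|\le4s^2$. Lemma~\ref{lem:distinct} gives $\|T_s(V)\|\le\frac32(4s^2)^s$.

Put $P=\Phi^d\otimes\Lambda$. We apply the last estimate to $V=\Lambda^\Gamma$. We also apply it to $V=dP^\Gamma=\mathrm{Swap}\otimes\Lambda^\Gamma$, with $I\otimes Y$ in place of $Y$. By~\eqref{eq:T},
\begin{equation}\label{eq:TP}
\|T_s(\Lambda)\|\le\tfrac32|A|(4s^2)^s,\qquad
\|T_s(P)\|\le\tfrac32d|A|(4/s^2)^s .
\end{equation}
The first bound and~\eqref{eq:pos} imply $f_k(\Lambda)\le8s^2$.

Let $N_{ij}=P_iP_j$ for $i\ne j$, and $N_{ii}=0$. Since $P$ is a projector,
\[
f_k(P)=\|(P_iP_j)_{ij}\|\le1+\|N\| .
\]
For $i\ne j$ we have $\Phi^d_j\Phi^d_i\Phi^d_j=d^{-2}\Phi^d_j$. The squared norm of the $j$th block column of $N$ is therefore
\[
\Big\|\sum_{i\ne j}P_jP_iP_j\Big\|\le d^{-2}f_k(\Lambda)\le8/s^6 ,
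\]
so we may take $w=3/s^3$.

The off-diagonal entries of $N_*$ are $P_iT_s(P)P_j$, where $T_s(P)$ omits systems $i$ and $j$. Its diagonal entries vanish. By~\eqref{eq:TP},
\[
2\|N_*\|\le3kd|A|(4/s^2)^s\le(8/s^2)^s .
\]
The hypothesis $2^s\ge3s^4$ forces $s\ge3$, so $8/s^2<1$. Part~2 of Lemma~\ref{lem:distinct} now gives
\[
\|N\|\le\max\Big\{\frac{12(s+2)^2}{s^3},\ \frac{\sqrt8}s\Big\}\le\frac{48}s .\qedhere
\]
\end{proof}

\end{document}
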